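# A Short Proof of the Error Bound for Multitask Learning with Flexible Task Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

The FlexTClus estimator of Zhong and Kwok (2012) clusters regression tasks separately on each feature. Its main guarantee is an elementwise error bound, of single-task size in general and of pooled size when the tasks coincide. In this paper, we derive both parts from two elementary facts about the clustering penalty. It has bounded slope, which keeps each task near its own ridge estimator. It is also unchanged by a common shift of the tasks, which makes the pooled ridge estimator an exact weighted average of the fitted vectors. No dual certificate, exact fusion of tasks, or limiting optimization problem is needed. The published statement is false as printed, because of two factors of 2 and one degenerate limit. We prove it with these points corrected, and show by examples that the corrections are necessary.

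## 1. Introduction

Multitask learning (MTL) fits several models together so that each can benefit from the data of the others. Two guarantees are desirable. When the tasks are unrelated, the method should do about as well as fitting them separately. When they are identical, it should do about as well as pooling their data.

A classical design writes each weight vector as a shared part plus an individual part, with a ridge penalty on both (Evgeniou & Pontil, 2004). Zhong and Kwok (2012) let the shared part form different task clusters on different features, and their Theorem 1 gives both guarantees for the resulting estimator, FlexTClus. More recently, Duan and Wang (2023) obtained guarantees of this kind for unsquared Euclidean penalties. Li and Li (2026) studied the pairwise penalty of FlexTClus without the individual part, and proved minimax rates and exact pooling under Gaussian designs.

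However, these later results concern different estimators. In particular, the pooling results show that the fitted tasks become exactly equal, whereas the quadratic penalty in FlexTClus generally leaves them different for all finite parameter values. The arXiv version of (Zhong & Kwok, 2012) states the theorem without proof. We have not seen a proof elsewhere, and so cannot make a line-by-line comparison with the authors' own argument.

In this paper, we give a self-contained proof that never determines which tasks are fused. For the first part, we perturb one entry of the solution. For the second, we shift all tasks by the same vector. This expresses the pooled estimator as an average of the fitted vectors, so it only remains to see that these vectors are close to each other. Comparing the objective with its value at zero shows that they are.

The ingredients have precedents. Rewriting the two ridge penalties goes back to Evgeniou and Pontil (2004), and the case of our reformulation without clustering is Proposition 1 of Zhong and Kwok (2012). Combining first-order conditions with a Gaussian union bound is the standard route to $\ell_\infty$ bounds (Lounici, 2008). That a Lipschitz penalty keeps each task near its single-task fit is used by Duan and Wang (2023), who relate it to the limited translation estimators of Efron and Morris (1972). Dilber and Gray (2025) use the normal equation of an unpenalized direction to reconstruct an aggregate estimator from a ridge fit. None of these results is assumed below.

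**Notation**: A prime denotes transposition. For vectors, $\|\cdot\|$ is the Euclidean norm. For matrices, $\|A\|_2$ and $\|A\|_F$ are the spectral and Frobenius norms, $\|A\|_{\infty,\infty}=\max_{i,j}|A_{ij}|$, and $\|A\|_{\infty,1}=\max_i\sum_j|A_{ij}|$. We write $O_P(a_n)$ for a quantity that is $O(a_n)$ with arbitrarily high probability, and $o_P(a_n)$ for one whose ratio to $a_n$ tends to zero in probability.

## 2. The Model

There are $T$ tasks and $D$ features. Task $t$ has a fixed design $X_t\in\mathbb R^{n\times D}$ and outputs $y_t=X_t\check w_t+\epsilon_t$, where the $\epsilon_t\sim\mathcal N(0,\sigma^2I)$ are independent. Let $\check W=[\check w_1,\dots,\check w_T]$, and let $X$ and $y$ be the designs and outputs stacked vertically. For $\lambda_1\ge0$ and $\lambda_2,\lambda_3>0$, FlexTClus solves

$$
\min_{U,V}\ \sum_{t=1}^T\|y_t-X_t(u_t+v_t)\|^2+\lambda_1\|U\|_{clus}+\lambda_2\|U\|_F^2+\lambda_3\|V\|_F^2, \tag{1}
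$$

where $u_t,v_t$ are the columns of $U,V$, and $\|U\|_{clus}=\sum_d\sum_{i<j}|U_{di}-U_{dj}|$. The unique minimizer is $(U^*,V^*)$, and the estimator is $W^*=U^*+V^*$.

Whenever $n\to\infty$, it is understood that $D,T,\sigma,\check W$ are fixed and that each $\frac1nX_t'X_t$ converges to a positive definite matrix $C_t$.

### 2.1. Single-Task and Pooled Ridge Estimators

Put $\theta=\frac{\lambda_3}{\lambda_2+\lambda_3}$ and $\mu=\frac{\lambda_2\lambda_3}{\lambda_2+\lambda_3}$. We compare $W^*$ with the single-task ridge estimators $\tilde w_t$ and the pooled ridge estimator $\hat w$:

$$
\begin{aligned}
\tilde w_t&=\tfrac1n\Sigma_tX_t'y_t, &\qquad \Sigma_t&=\left(\tfrac1nX_t'X_t+\tfrac{\mu}{n}I\right)^{-1},\\
\hat w&=\tfrac1{nT}\hat\Sigma X'y, & \hat\Sigma&=\left(\tfrac1{nT}X'X+\tfrac{\lambda_2}{n}I\right)^{-1}.
\end{aligned}
$$

Let $\tilde W=[\tilde w_1,\dots,\tilde w_T]$. For $A=[a_1,\dots,a_T]$, write $\|A\|_H^2=\sum_ta_t'H_ta_t$, where $H_t=X_t'X_t+\mu I=n\Sigma_t^{-1}$.

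Substitute $U=\theta W+Z$ and $V=(1-\theta)W-Z$. Since $\lambda_2\theta=\lambda_3(1-\theta)=\mu$, the cross terms cancel and the two ridge penalties add up to $\mu\|W\|_F^2+(\lambda_2+\lambda_3)\|Z\|_F^2$. After completing the square in $W$ and dropping a constant, (1) becomes

$$
\min_{W,Z}\ \|W-\tilde W\|_H^2+\lambda_1\|\theta W+Z\|_{clus}+(\lambda_2+\lambda_3)\|Z\|_F^2. \tag{2}
$$

Its minimizer is $(W^*,Z^*)$, with $Z^*=U^*-\theta W^*$.

### 2.2. Properties

Two deterministic bounds carry the argument. The first limits how far a task can move from its own ridge estimator.

**Proposition 1.** *For every $t$, $\ \|w_t^*-\tilde w_t\|_\infty\le\frac{(T-1)\theta\lambda_1}{2n}\|\Sigma_t\|_{\infty,1}$.*

The second says that fitted tasks which are close to each other are also close to the pooled estimator. Let $\kappa$ be the ratio of the largest to the smallest nonzero eigenvalue of $X'X$, with $\kappa=1$ if $X=0$. It does not depend on the $\lambda_i$, and it stays bounded as $n\to\infty$.

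**Proposition 2.** *Let $\delta=\|U^*\|_{clus}+2\|V^*\|_F$. For every $t$, $\ \|w_t^*-\hat w\|\le(T\kappa+1)\,\delta$.*

Adding the errors of the ridge estimators gives the main result.

**Theorem 1** (Zhong & Kwok, 2012, with corrections).

*1. Let $\Lambda\ge\max_t\|\Sigma_t\|_2$, $c_2>0$ and $c_1>\sqrt{2(1+c_2)\log(DT)}$. With probability at least $1-2(DT)^{-c_2}$,*

$$
\|W^*-\check W\|_{\infty,\infty}\le c_1\sqrt{\frac{\Lambda\sigma^2}{n}}+\max_t\left(\frac\mu n\|\Sigma_t\check w_t\|_\infty+\frac{(T-1)\theta\lambda_1}{2n}\|\Sigma_t\|_{\infty,1}\right). \tag{3}
$$

*If $n\to\infty$ and $\lambda_1,\lambda_2,\lambda_3=O(\sqrt n)$, then $\Sigma_t\to C_t^{-1}$ and $\|W^*-\check W\|_{\infty,\infty}=O_P(1/\sqrt n)$.*

*2. Suppose that $\check w_1=\dots=\check w_T$. Let $\hat\Lambda\ge\|\hat\Sigma\|_2$, $\hat c_2>0$ and $\hat c_1>\sqrt{2(1+\hat c_2)\log D}$. Fix $n$ and let $\lambda_1,\lambda_3\to\infty$, with $\lambda_2$ varying arbitrarily. With probability at least $1-2D^{-\hat c_2}$,*

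$$
\|W^*-\check W\|_{\infty,\infty}\le\hat c_1\sqrt{\frac{\hat\Lambda\sigma^2}{nT}}+\frac{\lambda_2}{n}\|\hat\Sigma\check w_1\|_\infty+o(1),\qquad \|V^*\|_{\infty,\infty}\le o(1), \tag{4}
$$

*where the $o(1)$ terms are deterministic. If instead $n\to\infty$ and $\lambda_2=O(\sqrt n)$, then $\|W^*-\check W\|_{\infty,\infty}=O_P(1/\sqrt{nT})$ for any $\lambda_1,\lambda_3$, and in particular for $\lambda_1,\lambda_3=O(n^2)$.*

This differs from the printed statement in three places. In each, the printed version is false (Section 3).

(i) The printed condition on $c_1$ omits the factor 2 under the square root. The printed condition on $\hat c_1$ includes it.

(ii) The printed matrices and bias terms have $\frac{\mu}{2n}$ and $\frac{\lambda_2}{2n}$ in place of $\frac\mu n$ and $\frac{\lambda_2}{n}$. This is a mismatch of normalization. Applying Theorem 1 with ridge weights $\lambda_2/2$ and $\lambda_3/2$ in (1) gives exactly the printed expressions.

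(iii) The printed part 2 assumes $\lambda_1\to\infty$ and $\lambda_3/\lambda_2\to\infty$. This implies our hypothesis whenever $\lambda_2$ stays away from zero. For fixed $n$, it is not enough if $\lambda_2\to0$ while $\lambda_3$ stays bounded. If $n$ is also meant to grow, the printed hypothesis suffices, as shown in Section 2.4.

The source also assumes that the columns of $X_t$ have norm at most $\sqrt{2n}$ and, in part 2, that the $C_t$ are equal. Theorem 1 needs neither assumption.

The constant in the last claim of Theorem 1 may depend on $T$, and this cannot be avoided under the printed hypotheses (Section 3). The proof also identifies a regime in which the constant is free of $T$.

**Corollary 1.** *Suppose that $\check w_1=\dots=\check w_T$, $n\to\infty$, $\lambda_2=O(\sqrt n)$, $\lambda_1/\sqrt n\to\infty$ and $\lambda_3/n\to\infty$. Then $w_t^*-\hat w=o_P(1/\sqrt n)$, and (4) holds with $o(1/\sqrt n)$ in place of $o(1)$. If moreover all $C_t=C$ and $\lambda_2\le k\sqrt{n/T}$, then with probability at least $1-2D^{-\hat c_2}$,*

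$$
\|W^*-\check W\|_{\infty,\infty}\le\frac{\hat c_1\sigma\|C^{-1}\|_2^{1/2}+k\|C^{-1}\check w_1\|_\infty+o(1)}{\sqrt{nT}}.
$$

### 2.3. Proofs via Comparison with Ridge Regression

#### 2.3.1. Moving One Entry

*Proof of Proposition 1.* In (2), keep $Z=Z^*$ and add $h$ to $W^*_{dt}$. This entry occurs in $T-1$ terms of the clustering penalty. By optimality,

$$
0\le2h\,[H_t(w_t^*-\tilde w_t)]_d+h^2[H_t]_{dd}+(T-1)\theta\lambda_1|h|.
$$

Dividing by $|h|$ and letting $h\to0$ from both sides gives $\|H_t(w_t^*-\tilde w_t)\|_\infty\le(T-1)\theta\lambda_1/2$. Now multiply by $H_t^{-1}=\Sigma_t/n$. ∎

#### 2.3.2. Moving All Tasks Together

*Proof of Proposition 2.* In (1), add the same vector to every $u_s^*$. The clustering penalty does not change, so the gradient of the other terms with respect to this vector is zero:

$$
\sum_s\left(X_s'X_sw_s^*+\lambda_2u_s^*\right)=X'y.
$$

Let $G=X'X+T\lambda_2I$, so that $\hat w=G^{-1}X'y$. Then

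$$
\hat w=\sum_s(A_sw_s^*+Bu_s^*),\qquad A_s=G^{-1}X_s'X_s,\quad B=\lambda_2G^{-1},\quad\sum_s(A_s+B)=I.
$$

Thus $\hat w$ is a matrix-weighted average of the vectors $w_s^*$ and $u_s^*$, each of which lies within distance $\delta$ of $w_t^*$.

It remains to bound the weights. Clearly $\|B\|_2\le1/T$. Since $0\preceq X_s'X_s\preceq X'X$, the matrix $X_s'X_s$ has norm at most $\|X'X\|_2$ and maps into the range of $X'X$. On that range, $G^{-1}$ has norm at most the reciprocal of the smallest nonzero eigenvalue of $X'X$. Hence $\|A_s\|_2\le\kappa$, and the claim follows. ∎

#### 2.3.3. Adding the Noise

The textbook bound for ridge regression is used for both $\tilde w_t$ and $\hat w$.

**Lemma 1.** *Let $b=Aw+\epsilon$, with $A\in\mathbb R^{N\times D}$ and $\epsilon\sim\mathcal N(0,\sigma^2I)$. Let $\gamma,c>0$, $S=(\frac1NA'A+\gamma I)^{-1}$ and $L\ge\|S\|_2$. Except with probability at most $2De^{-c^2/2}$,*

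$$
\left\|\tfrac1NSA'b-w\right\|_\infty\le c\sqrt{L\sigma^2/N}+\gamma\|Sw\|_\infty.
$$

*Proof.* The error equals $\frac1NSA'\epsilon-\gamma Sw$. The first term is centered Gaussian with covariance $\frac{\sigma^2}{N}(S-\gamma S^2)\preceq\frac{L\sigma^2}{N}I$. Apply the tail bound $\Pr(|\mathcal N(0,1)|>c)\le2e^{-c^2/2}$ to its $D$ coordinates. ∎

*Proof of Theorem 1, part 1.* Apply Lemma 1 to each task, with $N=n$ and $\gamma=\mu/n$. The total failure probability is at most $2DTe^{-c_1^2/2}<2(DT)^{-c_2}$. Adding Proposition 1 gives (3).

In the limit, $\mu\le\lambda_2=O(\sqrt n)$ gives $\Sigma_t\to C_t^{-1}$. As $\theta\le1$, the right side of (3) with $\Lambda=\max_t\|\Sigma_t\|_2$ is $O(1/\sqrt n)$ for every fixed $c_1$. ∎

*Proof of Theorem 1, part 2.* Comparing the minimum of (1) with the value at $U=V=0$ gives

$$
\lambda_1\|U^*\|_{clus}+\lambda_3\|V^*\|_F^2\le\|y\|^2. \tag{5}
$$

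Hence $\delta\to0$ as $\lambda_1,\lambda_3\to\infty$. Since $y=X\check w_1+\epsilon$, Lemma 1 applies to $\hat w$ with $N=nT$ and $\gamma=\lambda_2/n$. Adding Proposition 2 gives (4), with remainder $(T\kappa+1)\delta$, except with probability at most $2De^{-\hat c_1^2/2}$.

To make the remainder deterministic, fix $\eta\in(0,1)$ with $2De^{-\hat c_1^2/2}+\eta\le2D^{-\hat c_2}$. This is possible because the condition on $\hat c_1$ is strict. Replace $\delta$ by its $(1-\eta)$-quantile. This costs probability at most $\eta$, and the quantile tends to zero because $\delta\to0$ in probability.

For the last claim, note that $\|\check W\|_{clus}=0$. Comparing the minimum of (2) with the value at $(\check W,0)$ gives

$$
\|W^*-\tilde W\|_H^2+\lambda_1\|U^*\|_{clus}+(\lambda_2+\lambda_3)\|Z^*\|_F^2\le\|\check W-\tilde W\|_H^2. \tag{6}
$$

As $\mu\le\lambda_2=O(\sqrt n)$, we have $H_t/n\to C_t$, and Lemma 1 gives $\tilde W-\check W=O_P(1/\sqrt n)$. The right side of (6) is therefore $O_P(1)$, and so $W^*-\tilde W=O_P(1/\sqrt n)$ as well. Since $T$ is fixed, this is the stated rate. ∎

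*Proof of Corollary 1.* By (6), $\|U^*\|_{clus}=O_P(1/\lambda_1)$, $Z^*=O_P(\lambda_3^{-1/2})$ and $W^*=O_P(1)$. Thus

$$
V^*=(1-\theta)W^*-Z^*=O_P(\lambda_2/\lambda_3+\lambda_3^{-1/2}),
$$

and $\sqrt n\,\delta\to0$ in probability. Apply Proposition 2 and Lemma 1 as above, now taking the quantile of $\sqrt n\,\delta$. For the final bound, take $\hat\Lambda=\|\hat\Sigma\|_2$ and use $\hat\Sigma\to C^{-1}$. ∎

### 2.4. Growing Sample Size

The printed version of (4) mentions the limits $C_t$, so it can also be read with $n\to\infty$, all $C_t=C$, and $\lambda_3/\lambda_2\to\infty$. We check that (4) holds in this reading too, with no other condition on the $\lambda_i$. By the proof above, it suffices to show that $\delta\to0$. All limits here are in probability.

Let every column of $M$ equal $m=(C+\frac\mu nI)^{-1}C\check w_1$, and note that $\|m\|\le\|\check w_1\|$. Then

$$
\tilde w_t-m=\Sigma_t\left[\left(\tfrac1nX_t'X_t-C\right)(\check w_1-m)+\tfrac1nX_t'\epsilon_t\right]\to0.
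$$

Comparison with $(M,0)$ in (2) gives $\|W^*-\tilde W\|_H\le\|M-\tilde W\|_H$. For large $n$, the eigenvalues of all the $H_t$ are within a bounded ratio of each other, so $W^*-M\to0$. Comparison with $(W^*,\theta(M-W^*))$ gives $\|Z^*\|_F\le\|M-W^*\|_F\to0$. Since $\theta\to1$, it follows that $V^*=(1-\theta)W^*-Z^*\to0$ and $U^*-M\to0$. Hence $\delta\to0$.

## 3. Examples

In this section, we show that the changes to the printed statement are forced. All the examples satisfy its design assumptions. In the first three, $D=T=n=2$ and $X_1=X_2=I$. When $\lambda_1=0$, Proposition 1 then gives $w_t^*=y_t/(1+\mu)$.

**(E1) The factor 2 in $c_1$.** Take $\check W=0$, $\sigma=1$, $\lambda_1=0$ and $\lambda_2=\lambda_3=0.02$, so that $\mu=0.01$. In either normalization, $\Lambda=2$ is admissible and the right side of (3) equals $c_1$. The values $c_2=5$ and $c_1=3$ meet the printed condition, since $6\log4<9$. The printed failure probability is then at most $1/512<0.002$. However, a single entry already violates the bound with probability $\Pr(|\mathcal N(0,1)|>3.03)>0.0024$.

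In fact, no constant $a<2$ can replace 2. Choose $\mu$ with $a(1+\mu)^2<2$, and take $c_1$ just above $\sqrt{a(1+c_2)\log4}$. As $c_2\to\infty$, one entry violates the bound with probability $4^{-(a(1+\mu)^2/2+o(1))c_2}$, which eventually exceeds $2\cdot4^{-c_2}$.

**(E2) The ridge normalization.** Let all entries of $\check W$ be 1, fix $c_2=\hat c_2=2$, and let $\sigma$ be small. For $\lambda_1=0$ and $\lambda_2=\lambda_3=2$, the error tends to $1/2$ as $\sigma\to0$, whereas the printed bound in part 1 tends to $1/3$. For $\lambda_2=1$ and $\lambda_1,\lambda_3\to\infty$, Proposition 2 and (5) give $w_t^*\to(y_1+y_2)/4$. The error again approaches $1/2$, while the printed bound in part 2 approaches $1/3$.

**(E3) The limit in part 2.** Let $\check w_1=\check w_2$, $\sigma>0$, $\lambda_3=1$, $\lambda_2\to0$ and $\lambda_1\to\infty$, so that $\lambda_3/\lambda_2\to\infty$. Minimizing (1) over $v_t$ gives $v_t^*=(y_t-u_t^*)/2$, and (5) gives $u_1^*-u_2^*\to0$. Hence $v_1^*-v_2^*\to(\epsilon_1-\epsilon_2)/2$, which is almost surely nonzero. So $V^*$ does not tend to zero.

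**(E4) The dependence on $T$.** Let $D=1$, let each $X_t$ be a column of ones, and take $\check w_t=1$, $\lambda_2=\sqrt n$ and $\lambda_1=\lambda_3=n^2$. Then $\hat w=\bar y/(1+n^{-1/2})$, where $\bar y$ is the mean of all the outputs. By Corollary 1, $\sqrt{nT}(w_t^*-1)$ converges in distribution to $\mathcal N(-\sqrt T,\sigma^2)$. Under the printed hypotheses, the constant in $O(1/\sqrt{nT})$ must therefore be allowed to depend on $T$.

## 4. Conclusion and Future Work

The FlexTClus error bound reduces to the usual bound for ridge regression. Bounded slope of the clustering penalty gives the single-task comparison, and invariance under common shifts gives the pooled one. The averaging identity uses no other property of that penalty, so it remains true for weighted and graph-based fusion. A natural next step is to shift only the tasks in one true cluster, and to seek pooled rates that vary from feature to feature.

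## References

Dilber, E. and Gray, C. Shrinkage-based regressions with many related treatments. arXiv:2507.01202, 2025.

Duan, Y. and Wang, K. Adaptive and robust multi-task learning. *Annals of Statistics*, 51(5), 2023. arXiv:2202.05250.

Efron, B. and Morris, C. Limiting the risk of Bayes and empirical Bayes estimators, Part II: The empirical Bayes case. *Journal of the American Statistical Association*, 67:130–139, 1972.

Evgeniou, T. and Pontil, M. Regularized multi-task learning. In *Proceedings of the International Conference on Knowledge Discovery and Data Mining*, pp. 109–117, 2004.

Li, X. and Li, Z. Multitask regression with pairwise fusion. arXiv:2609.27280, 2026.

Lounici, K. Sup-norm convergence rate and sign concentration property of Lasso and Dantzig estimators. *Electronic Journal of Statistics*, 2:90–102, 2008.

Zhong, L. W. and Kwok, J. T. Convex multitask learning with flexible task clusters. In *Proceedings of the International Conference on Machine Learning*, 2012. arXiv:1206.4601.
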